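# On the Use of Gini Importance for Locating Two-Sample Differences: The Permutation Threshold Can Select Exactly the Irrelevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Forest two-sample test of Hediger, Michel and Näf comes with a permutation threshold for the Gini importance, meant to indicate the variables in which two distributions differ. It is shown that this threshold can select every irrelevant variable and no relevant one, with probability tending to one. The example has balanced classes and $d\to\infty$ variables that are independent fair coins in the pooled sample. The differences are weak, but coordinatewise tests find all of them. The forest is Breiman's, grown to purity, and the sample size may range from a large power of $d$ to $e^{o(d)}$. The relevant variables are ranked last, so no other threshold helps. In the same family, when the trees are deep enough to use every relevant variable, a sharp boundary is obtained: a relevant variable has to explain a fraction $1/d$ of the label variance to be selected.

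## 1 Introduction

Variable importance measures have accompanied the Random Forest (RF) since Breiman (2001). Hediger, Michel and Näf (2022) use them to interpret a test of
$$H_0:P=Q,\qquad H_A:P\ne Q,$$
for distributions $P,Q$ on $\mathbb R^d$. They label $N$ observations by their sample of origin, fit a forest, and refit it after permuting the labels. From each refit they keep the largest Gini importance, in the spirit of Westfall and Young (1993). A variable is called significant if its importance exceeds the $1-\alpha$ quantile of these maxima.

The permutation argument justifies this rule under $H_0$. Under the alternative, the authors offer it as a hint and support it with examples. We ask how far the hint can be turned into a guarantee. We do so in a setting that appears favorable: the classes are balanced, the pooled variables are independent and identically distributed, and the differences are visible in the marginals.

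The biases usually attributed to the Gini importance are absent in this setting. They arise from unequal numbers of categories (Strobl et al., 2007), unequal category frequencies (Boulesteix et al., 2012), or correlation (arXiv:2612.38959). Huynh-Thu et al. (2008) observed empirically that label permutations do not calibrate false discovery rates well for tree importances.

On the theoretical side, Louppe et al. (2013) and Soonaye et al. (2026) study population forests, in which irrelevant variables have importance zero. For forests fitted to data, Li et al. (2019) bound the total importance of the irrelevant variables. Scornet (2023) shows that fully grown trees distribute the whole variance of the response, noise included. The closest result appears to be that of Li and Melikechi (2026). In an additive model with one binary and one continuous variable, the binary variable receives its explained variance and the continuous one receives all the noise. Our variables are all of one type, so the signal itself decides which of them receive the noise. To see this, individual importances must be determined to a precision much finer than their common size $1/d$.

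The next two subsections list our contributions and give an example. Section 2 defines the forest and the threshold. Section 3 studies how a tree shares the impurity among its variables, and Section 4 determines which variables are selected. All proofs are in Appendix A.

### 1.1 Contributions

The results concern trees grown to purity on fair binary variables, with $d\to\infty$ and $d^{40}\le N\le e^{o(d)}$. There are $k\le d/2$ relevant variables and $m\gg\log d$ candidate variables per node.

- We show that the threshold equals $1/d+O(\log d/d^2)$, on the scale where the importances sum to about one (Proposition 1).
- We construct alternatives for which the selected set is exactly the complement of the relevant set (Theorem 1). This holds if $mk\gg d\log d$ and each relevant variable explains the same fraction of the label variance, lying between $d^{c_0}/N$ and $d^{-c_0}$ for a large constant $c_0$. The default $m=\lfloor\sqrt d\rfloor$ and any number of trees are allowed.
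- If $k+(d/m)\log d\ll\log N$, we locate the boundary for selecting a relevant variable at the explained fraction $1/d$ (Theorem 2). With $k\gg\log d$ equally strong variables, the method changes at this boundary from exact recovery to selecting almost all irrelevant variables and nothing else (Corollary 1).

### 1.2 Motivational example

Take $d=\lceil(\log N)^{3/2}\rceil$, $k=\lceil d^{1/3}\rceil$ and the default $m$. Let each relevant variable explain a fraction $\theta/d$ of the label variance, for a fixed $\theta>0$. Its marginal $z$-statistic is then of order $N^{1/2-o(1)}$.

A fully grown tree collects almost all of its impurity decrease near the leaves, where it fits noise. A binary variable can be used only once along a path. The relevant variables are used early, and are therefore no longer available near the leaves. Each of them earns $\theta/d$ and gives up a share $1/d$. Our results make this precise:

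| | relevant variable | average irrelevant variable | threshold |
|---|---|---|---|
| $d\,\times$ value, up to $O(\log d/d)$ | $\theta$ | $1+(1-\theta)\frac{k}{d-k}$ | $1$ |

For $\theta=2$, exactly the relevant variables are selected. For $\theta=1/2$, none of them is selected, while almost all of the others are.

## 2 Framework

Let $\mathcal X=\{-1,1\}^d$ and let $S\subset\{1,\dots,d\}$ have $k\geq 1$ elements. Put
$$f(\mathbf z)=\sum_{j\in S}\delta_jz_j,\qquad \delta_j\neq0,\qquad \sum_{j\in S}|\delta_j|\le1,$$
and set $\delta_j=0$ for $j\notin S$. We consider
$$P(\mathbf z)=2^{-d}(1-f(\mathbf z)),\qquad Q(\mathbf z)=2^{-d}(1+f(\mathbf z)).$$

As in Hediger et al. (2022), the data $(\mathbf Z_a,y_a)$, $a=1,\dots,N$, are iid draws from a mixture. The label $y_a\in\{-1,1\}$ is a fair coin, and $\mathbf Z_a$ has law $P$ if $y_a=-1$ and law $Q$ otherwise. Thus $\mathbf Z_a$ is uniform on $\mathcal X$ and $\mathbb E[y_a\mid\mathbf Z_a]=f(\mathbf Z_a)$.

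The variables in $S$ are called *relevant*. The two means of variable $j$ differ by $2\delta_j$, and it explains a fraction $\delta_j^2$ of the label variance. Each of the other variables is independent of everything else, and is called *irrelevant*.

For comparison, consider selecting $j$ when $|N^{-1}\sum_ay_aZ_{aj}|>2\sqrt{\log d/N}$. By Hoeffding's inequality, this recovers $S$ with probability at least $1-2/d$ as soon as
$$\min_{j\in S}\delta_j^2>\frac{16\log d}{N}.\tag{1}$$

Limits are taken as $d\to\infty$, and inequalities are asserted for large $d$. With $m\le d$ the number of candidate variables per node, we assume throughout that
$$k\le d/2,\qquad m/\log d\to\infty,\qquad N\ge d^{40},\qquad \log N=o(d).\tag{2}$$

### 2.1 The forest

Each tree uses a bootstrap sample of size $N$, in which observation $a$ appears $w_a$ times. A *cell* $A$ is a subcube of $\mathcal X$. Its *depth* $r(A)$ is the number of variables it fixes, and the other variables are *free* in $A$. Define
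$$n(A)=N2^{-r(A)},\qquad W(A)=\sum_{a:\,\mathbf Z_a\in A}w_a,\qquad G(A)=W(A)\bigl(1-\bar y(A)^2\bigr),$$
where $\bar y(A)$ is the weighted mean label in $A$. We call $W(A)$ the *weight* of $A$. The quantity $G(A)$ is twice the weighted Gini impurity.

A free variable $j$ divides $A$ into halves $A_+$ and $A_-$. It is *admissible* if both have positive weight, and its *gain* is then
$$g_j(A)=G(A)-G(A_+)-G(A_-)=\frac{W(A_+)W(A_-)}{W(A)}\bigl(\bar y(A_+)-\bar y(A_-)\bigr)^2.$$

For each tree, attach to every cell an independent uniformly random ordering of the $d$ variables. The first $m$ are the *candidates*. A node is split on the admissible candidate with the largest gain, with ties resolved by the ordering. If no candidate is admissible, the first admissible variable of the ordering is used. A node without admissible variables is a leaf. Splitting a pure node has gain zero, so stopping at pure nodes would give the same importances.

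This rule can be started from any cell $A$. Let $I_j(A)$ be the sum of the gains of the splits on $j$ in the tree grown from $A$. The gains telescope, so
$$\sum_jI_j(A)\le G(A)\le W(A),$$
and the first inequality is an equality if the $\mathbf Z_a$ are distinct. The *Gini importance* $\hat I_j$ is the average of $I_j(\mathcal X)/N$ over $B$ trees.

Some implementations stop at a node that has no admissible candidate. The next lemma covers this convention too, and reduces the analysis to one tree. We say that a property holds for *typical trees* if it fails for a single tree with probability $o(d^{-3})$, over both the data and the randomization.

**Lemma 1.** *Suppose that for typical trees, grown as above, $(I_j(\mathcal X)/N)_{j\le d}$ lies in a nonrandom convex set $\mathcal K$. Then under either stopping convention, with probability tending to one, $(\hat I_j)_{j\le d}$ is within $\ell^1$-distance $3d^{-3}$ of $\mathcal K$. The same implication holds with permuted labels.*

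### 2.2 The significance threshold

Refit the forest for $K$ independent uniform permutations of the labels, and record $\max_j\hat I_j$ each time. For a fixed $\alpha\in(0,1)$, let $\hat\tau$ be the $\lceil(1-\alpha)K\rceil$-th smallest of these values. The selected set is
$$\hat S=\{j:\hat I_j>\hat\tau\}.$$
The numbers $B,K\ge1$ may depend on $d$ in any way.

## 3 Sharing the impurity

We start with a standard concentration statement for large cells. Put $\epsilon(A)=d/\sqrt{n(A)}$, and let $f(A)$ be the mean of $f$ over $A$.

**Lemma 2.** *There is an event $\Omega$, determined by the data and the weights, with $\mathbb P(\Omega)\ge1-e^{-d/2}$, on which the $\mathbf Z_a$ are distinct and the following hold.*

*(a) If $n(A)\ge d^4$, then $|W(A)/n(A)-1|\le\epsilon(A)$ and $|\bar y(A)-f(A)|\le3\epsilon(A)$.*

*(b) If $n(A)\ge2d^4$, then every free variable $j$ is admissible and*
$$\Bigl|\sqrt{g_j(A)/W(A)}-|\delta_j|\Bigr|\le5\epsilon(A).$$

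In particular, on $\Omega$,
$$1-d^{-5}\le\frac1N\sum_jI_j(\mathcal X)=\frac{G(\mathcal X)}{N}\le1.\tag{3}$$

Lemma 2 says nothing about small cells, which carry most of the importance. Exchangeable variables have equal expected importance, but we need much more than equality in expectation. The subtrees are dependent, since their roots were chosen by looking at the variables that we wish to compare.

We remove this dependence with a leave-two-out construction. Symmetry arguments for greedy trees on the cube were used by Tan et al. (2024) for a different purpose, namely lower bounds on the prediction error.

Set $h=\lceil10\log_2d\rceil$. For a set $F$ of at most two variables, let $\Pi_F(A)$ be the partition obtained by growing $h$ levels from $A$ with the variables in $F$ *banned*, that is, treated as inadmissible. Banning a variable changes a split only if that variable would have been chosen. Hence:

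> **(P)** If $i\notin F$ is free in $A$, then every cell of $\Pi_F(A)$ in which $i$ is free also belongs to $\Pi_{F\cup\{i\}}(A)$. The remaining cells of the two partitions cover the same set.

Besides $I_j$, we need a measure of early use. For a nonrandom depth $L$, to be chosen later, let $U_j(A)$ be the total weight of the nodes of depth less than $L$ that are split on $j$ in the tree grown from $A$. Nodes split on the same variable are disjoint, so $U_j(A)\le W(A)$. For $\Phi\in\{I,U\}$, write
$$\Phi_j^F(A)=\sum_{A'\in\Pi_F(A)}\Phi_j(A').$$
The ban is thus lifted after $h$ levels. We abbreviate the superscripts $\{j\}$ and $\{i,j\}$ to $j$ and $ij$. Two free variables $i,j$ are *matched in $A$ for $\Phi$* if
$$\bigl|\Phi_i^{ij}(A)-\Phi_j^{ij}(A)\bigr|\le W(A)/d^2.$$

**Lemma 3.** *Let $i\neq j$ be free in $A$ and let $\Phi\in\{I,U\}$. Let $\mathcal E$ be the event that $\Pi_{\{i,j\}}(A)$ has $2^h$ cells, each of weight at most $2^{1-h}W(A)$, and that $i,j$ are not matched in $A$ for $\Phi$. If $\delta_i=\delta_j$, then*
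$$\mathbb P(\mathcal E)\le2e^{-d^6/4}.$$
*Consequently, for typical trees, all free pairs with $\delta_i=\delta_j$ are matched in all cells with $n(A)\ge2^hd^4$.*

The next lemma passes from the modified trees back to the real one. It is deterministic. Its proof starts from the trivial bound $I_j\le W$ and improves it three times.

**Lemma 4.** *Let $V$ be a set of at least $d/2$ variables with $|\delta_j|\le d^{-2}$ for $j\in V$. Let $A$ be a cell with $n(A)\ge2^{3h}d^6$, in which $v$ variables of $V$ are free. Suppose that $\Omega$ holds, and that all free pairs from $V$ are matched for $I$ in all subcells of $A$ of depths $r(A)$, $r(A)+h$ and $r(A)+2h$. Then for every $j\in V$,*
$$I_j(A)\le\frac1v\sum_{i\in V}I_i^{j}(A)+\frac{25h}{d^2}W(A)\le\Bigl(\frac1v+\frac{25h}{d^2}\Bigr)W(A).$$

Under $H_0$, no variable can therefore receive noticeably more than an equal share. This determines the threshold, also when the data come from an alternative.

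**Proposition 1.** *Under (2), with probability tending to one,*
$$\frac1d-\frac1{d^2}\le\hat\tau\le\frac1d+\frac{26h}{d^2}.$$

## 4 The selected variables

We say that the signal *dominates to depth $R$* if
$$N2^{-R}\ge d^4\qquad\text{and}\qquad\min_{j\in S}|\delta_j|>10d\sqrt{2^R/N}.$$
Part (a) of the next lemma is the familiar fact that greedy trees prefer variables with a clear marginal effect; see, e.g., Syrgkanis and Zampetakis (2020).

**Lemma 5.** *Suppose that the signal dominates to depth $R$.*

*(a) Consider a node of depth less than $R$ with $t$ free relevant variables, none of them banned. Condition on data and weights in $\Omega$ and on the orderings of all cells of smaller depth. Then the node is split on a relevant variable with probability at least $1-e^{-mt/d}$.*

*(b) If $R\ge h$ and $mk/(d\log d)\to\infty$, then for typical trees $|I_i(\mathcal X)-I_j(\mathcal X)|\le N/d^2$ for all $i,j\notin S$.*

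### 4.1 Selecting the complement

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Assume (2) and $mk/(d\log d)\to\infty$. Let $\delta_j=\delta>0$ for all $j\in S$, where*
$$\frac{d^{c_0}}{N}\le\delta^2\le d^{-c_0}.$$
*Then with probability tending to one,*
$$\max_{j\in S}\hat I_j<\hat\tau<\min_{j\notin S}\hat I_j.$$
*In particular, $\hat S$ is the complement of $S$.*

For instance, one may take $m=\lfloor\sqrt d\rfloor$, $k=\lceil d^{2/3}\rceil$ and $\delta=N^{-1/4}$, for any $N\ge d^{2c_0}$ with $\log N=o(d)$. Condition (1) then holds with a wide margin.

The failure cannot be repaired by a better calibration. Any cutoff that admits one relevant variable admits all irrelevant ones. One might instead compare each variable with the empirical quantile of its own permutation distribution, along the lines of Altmann et al. (2010). These quantiles are at most $\hat\tau$, so again every irrelevant variable is selected.

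### 4.2 The sharp boundary

When the trees are deep enough to use every relevant variable, the importances can be computed for strong and unequal signals as well.

**Theorem 2.** *Assume (2), $\min_{j\in S}|\delta_j|\ge N^{-1/3}$ and*
$$k+\frac dm\log d=o(\log N).\tag{4}$$
*Put $\mu=(1-\sum_j\delta_j^2)/(d-k)$. With probability tending to one, the following hold.*

*(a) $|\hat I_j-\delta_j^2|\le d^{-2}$ for all $j\in S$.*

*(b) $\hat I_j\le\mu+26h/d^2$ for all $j\notin S$, and the average of these importances is within $d^{-2}$ of $\mu$.*

*(c) If also $mk/(d\log d)\to\infty$, then $|\hat I_j-\mu|\le2d^{-2}$ for all $j\notin S$.*

Together with Proposition 1, part (a) shows that a relevant variable is selected if $\delta_j^2>1/d+27h/d^2$, and missed if $\delta_j^2<1/d-2/d^2$. Unlike (1), this boundary does not move as $N$ grows within the permitted range. For the default $m$ and $k\le\sqrt d$, that range is $\sqrt d\log d\ll\log N\ll d$.

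**Corollary 1.** *Assume (2) and (4). Let $\delta_j^2=\theta/d$ on $S$ for a fixed $\theta>0$, with $k\le\sqrt{d/\theta}$ and $k/\log d\to\infty$. With probability tending to one:*

*(a) If $\theta>1$, then $\hat S=S$.*

*(b) If $\theta<1$, then $\hat S$ contains no relevant variable, and contains all but a fraction $O(\log d/k)$ of the irrelevant ones. If also $mk/(d\log d)\to\infty$, it contains all of them.*

## 5 Discussion

The permutation threshold for the Gini importance admits no general guarantee against false selections under the alternative, and none on power for individual variables. Both fail as badly as possible for balanced classes, iid pooled variables and marginal differences that are easy to detect. The failure occurs because the trees do find the relevant variables: using them early removes them from the later competition for noise.

Our results do not concern the level or power of the out-of-bag test itself, and they leave the validity of the threshold under $H_0$ intact. They require binary variables and a growing dimension. They also require trees grown to purity, so the minimal node size of 4 used in many experiments of Hediger et al. (2022) is not covered. The constant $c_0$ produced by the proof is in the thousands, and we make no claim about particular finite sample sizes. Whether the boundary remains at $1/d$ without condition (4) is left open.

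## Appendix A Proofs

We repeatedly use that there are $3^d$ cells, and that a cell with $n(A)\ge1$ has depth at most $\log_2N=o(d)$.

### A.1 Proofs to Section 2

**Proof of Lemma 1.** By Markov's inequality, with probability tending to one, at most a fraction $d^{-3}$ of the trees have their vector outside $\mathcal K$. Every such vector has $\ell^1$-norm at most one. The forest average is then within $2d^{-3}$ of the average over the remaining trees, which lies in $\mathcal K$.

Now run both stopping conventions with the same weights and orderings. By Hoeffding's inequality, any two observations differ in at least $d/4$ coordinates, except with probability $N^2e^{-d/8}$. A node containing two different in-bag observations then has at least $d/4$ admissible variables. It has no admissible candidate with conditional probability at most $(3/4)^m$.

The path of an observation contains at most $d$ splits, and stopping at a node $A$ loses gains totalling at most $W(A)$. The expected $\ell^1$-distance between the two importance vectors is therefore at most
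$$N^2e^{-d/8}+d(3/4)^m=o(d^{-3}).$$
Markov's inequality finishes the proof. The labels played no role in this argument. ∎

### A.2 Proofs to Section 3

**Proof of Lemma 2.** Two observations coincide with probability at most $N^22^{-d}$.

Fix $A$ with $n=n(A)\ge d^4$, and let $\phi(\mathbf z,y)$ be $\mathbb I\{\mathbf z\in A\}$ or $y\,\mathbb I\{\mathbf z\in A\}$. The sum $\sum_a\phi(\mathbf Z_a,y_a)$ has bounded terms and variance at most $n$. By Bernstein's inequality it is within $d\sqrt n/2$ of its mean, except with probability $2e^{-cd^2}$ for an absolute $c>0$. In particular, $A$ then contains at most $2n$ observations. Given such data, the same inequality applies to the $N$ bootstrap draws.

Let $\Omega$ be the event that the observations are distinct and all these bounds hold. A union bound gives $\mathbb P(\Omega)\ge1-e^{-d/2}$. On $\Omega$, with $\epsilon=\epsilon(A)\le1/d$,
$$|W(A)-n|\le\epsilon n,\qquad|W(A)\bar y(A)-nf(A)|\le\epsilon n.$$
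Hence $|\bar y(A)-f(A)|\le2\epsilon/(1-\epsilon)\le3\epsilon$, which is (a).

For (b), apply (a) to $A_+$ and $A_-$, and write
$$\sqrt{\frac{g_j(A)}{W(A)}}=\frac{2\sqrt{W(A_+)W(A_-)}}{W(A)}\cdot\frac{|\bar y(A_+)-\bar y(A_-)|}2.$$
The first factor lies in $[1-4\epsilon^2,1]$. The second is at most one, and is within $3\sqrt2\,\epsilon$ of $|\delta_j|$ because $f(A_+)-f(A_-)=2\delta_j$. ∎

**Proof of Lemma 3.** Let $\mathcal F$ be generated by the weights, the labels, all data columns other than $i,j$, and the orderings of all cells of depth less than $r(A)+h$. The partition $\Pi=\Pi_{\{i,j\}}(A)$ is $\mathcal F$-measurable, and so is the set of observations in each of its cells. Condition on $\mathcal F$, and assume that $\Pi$ has $2^h$ cells of weight at most $2^{1-h}W(A)$. All these cells have depth $r(A)+h$.

The pairs $(Z_{ai},Z_{aj})$ are conditionally independent over $a$. Each pair is exchangeable, because $\delta_i=\delta_j$. For $A'\in\Pi$, the difference
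$$D(A')=\Phi_i(A')-\Phi_j(A')$$
is a function of the pairs in $A'$ and of the orderings attached to subcells of $A'$. These differences are thus conditionally independent.

Interchange the names $i$ and $j$ within $A'$: in the data, in the subcells, and in their orderings. This preserves the conditional law and changes the sign of $D(A')$. So $D(A')$ is symmetric, and $|D(A')|\le W(A')$. Since $\sum_{A'\in\Pi}W(A')^2\le2^{1-h}W(A)^2$, Hoeffding's inequality gives
$$\mathbb P\Bigl(\Bigl|\sum_{A'\in\Pi}D(A')\Bigr|>\frac{W(A)}{d^2}\Bigm|\mathcal F\Bigr)\le2\exp\Bigl(-\frac{2^h}{4d^4}\Bigr)\le2e^{-d^6/4}.$$

If $n(A)\ge2^hd^4$, Lemma 2 shows that the assumption on $\Pi$ holds on $\Omega$. A union bound over the at most $3^dd^2$ triples $(A,i,j)$ gives the last claim. ∎

**Proof of Lemma 4.** For $t=0,1,2,3$, let $\beta_t$ be the largest value of $I_i(A')/W(A')$ over $i\in V$ and over subcells $A'$ of $A$ of depth $r(A)+th$. Then $\beta_3\le1$.

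Fix $t\le2$ and a subcell $A_0$ of depth $r(A)+th$. Let $V_0$ be the set of variables of $V$ that are free in $A_0$, and let $v_0=|V_0|$. Then $v_0-1-h\ge d/3$. Fix $j\in V_0$; the other variables of $V$ have importance zero in $A_0$. We omit the argument $A_0$ from the notation.

The nodes in the first $h$ levels below $A_0$ have $n(\cdot)\ge d^6$. By Lemma 2(b), a split on $j$ there gains at most $36d^{-4}$ per unit of weight. Such nodes are disjoint, so $I_j\le I_j^\emptyset+d^{-3}W$. Moreover, $I_j(\cdot)$ vanishes on cells in which $j$ is fixed. By (P),
$$I_j\le I_j^{j}+d^{-3}W.\tag{5}$$

For $i\in V_0\setminus\{j\}$, let $u_i$ be the total weight of the cells of $\Pi_{\{j\}}$ in which $i$ is fixed. Each cell fixes $h$ new variables, so $\sum_iu_i\le hW$. By (P),
$$I_i^{ij}\le I_i^{j}+\beta_{t+1}u_i.$$
Also by (P), each cell of $\Pi_{\{j\}}$ belongs to $\Pi_{\{i,j\}}$ for at least $v_0-1-h$ choices of $i\in V_0\setminus\{j\}$. Since all pairs are matched,
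$$
\begin{aligned}
(v_0-1-h)\,I_j^{j}&\le\sum_{i\in V_0\setminus\{j\}}I_j^{ij}\le\sum_{i\in V_0\setminus\{j\}}I_i^{ij}+\frac Wd\\
&\le\sum_{i\in V}I_i^{j}+\Bigl(h\beta_{t+1}+\frac1d\Bigr)W.
\end{aligned}\tag{6}
$$
The last sum is at most $W$. Hence (5) and (6) give
$$\beta_t\le\frac3d\Bigl(1+h\beta_{t+1}+\frac1d\Bigr)+d^{-3}.$$
From $\beta_3\le1$ we obtain $\beta_2\le4h/d$, and then $\beta_1\le4/d$.

Finally, apply (5) and (6) with $A_0=A$. We have
$$\frac1{v-1-h}-\frac1v\le\frac{9(h+1)}{d^2},\qquad\frac{h\beta_1+1/d}{v-1-h}\le\frac{15h}{d^2}.$$
Since $24h+9+1/d\le25h$, the claim follows. ∎

**Proof of Proposition 1.** Let $\mathbb P_0$ denote the law with $f=0$. We have $N\ge d^{40}\ge2^{3h}d^6$. Apply Lemmas 2–4 with $A=\mathcal X$ and $V=\{1,\dots,d\}$. Except with $\mathbb P_0$-probability $e^{-d/3}$, a tree satisfies (3) and
$$\max_jI_j(\mathcal X)/N\le1/d+25h/d^2.\tag{7}$$

Under an alternative, the permuted labels are not independent of the features, because the class sizes are retained. We control this by an expansion of the kind used by Han and Niles-Weed (2024). Let $e_s$ be the elementary symmetric polynomial of degree $s$. With respect to $\mathbb P_0$, the permuted sample has density
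$$
\begin{aligned}
\Lambda&=\frac1{N!}\sum_\sigma\prod_a\bigl(1+y_{\sigma(a)}f(\mathbf Z_a)\bigr)\\
&=\sum_{s=0}^N\binom Ns^{-1}e_s(y_1,\dots,y_N)\,e_s\bigl(f(\mathbf Z_1),\dots,f(\mathbf Z_N)\bigr).
\end{aligned}
$$
Under $\mathbb P_0$, all the $y_a$ and $f(\mathbf Z_a)$ are independent and centered. The terms of the last sum are thus orthogonal, and
$$\mathbb E_0[\Lambda^2]=\sum_{s=0}^N\Bigl(\sum_j\delta_j^2\Bigr)^s\le N+1.$$
By the Cauchy–Schwarz inequality, a tree fitted to permuted labels violates (3) or (7) with probability at most $\sqrt{(N+1)e^{-d/3}}=o(d^{-3})$.

Now apply Lemma 1, and note that the largest importance is at least the average importance. Each of the $K$ maxima lies in $[1/d-1/d^2,\ 1/d+26h/d^2]$ with probability $1-o(1)$. By Markov's inequality, with probability tending to one, the fraction of maxima outside this interval is less than $\min(\alpha,1-\alpha)$. In that case $\hat\tau$ lies inside it. ∎

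### A.3 Proofs to Section 4

**Proof of Lemma 5.** By Lemma 2(b), in a cell of depth less than $R$, every free relevant variable has a larger gain than every irrelevant one. It therefore suffices that one of the $t$ variables is a candidate. The ordering of the cell is independent of the conditioning, so this fails with probability at most $(1-t/d)^m\le e^{-mt/d}$. This proves (a).

In (b) we have $k/\log d\to\infty$, so $k-h\ge k/2$. On $\Omega$, the first $h$ levels use only relevant variables, except with probability $2^he^{-mk/(2d)}=o(d^{-3})$. In that case, for all $i,j\notin S$, we have $\Pi_{\{i,j\}}(\mathcal X)=\Pi_\emptyset(\mathcal X)$ and $I_j(\mathcal X)=I_j^{ij}(\mathcal X)$. Lemma 3 gives the claim. ∎

**Proof of Theorem 1.** Put
$$H=\bigl\lfloor\log_2(N\delta^2/d^3)\bigr\rfloor,\qquad L=\min(H,\lfloor k/2\rfloor),$$
and use this $L$ in the definition of $U_j$. We have $(c_0-3)\log_2d-1\le H=o(d)$ and $k/h\to\infty$. Choosing $c_0$ large therefore ensures that $L\ge300h$.

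A cell of depth $H$ satisfies
$$d^3/\delta^2\le n(A)\le2d^3/\delta^2.$$
Hence $n(A)\ge d^{3+c_0}\ge2^{3h}d^6$ and $\epsilon(A)\le\delta/\sqrt d$. In particular, the signal dominates to depth $H$.

*Step 1: below depth $H$, no variable receives much more than an equal share.* Let $A$ have depth $H$, $H+h$ or $H+2h$. Let $i,j$ be any two free variables, relevant or not. The event $\mathcal E$ of Lemma 3, with $\Phi=I$, depends on the labels only through the observations in $A$. Its probability is thus unchanged if the regression function $f$ is replaced by $f\mathbb I_A$.

With respect to $\mathbb P_0$, the resulting law has density $\prod_a(1+y_af(\mathbf Z_a)\mathbb I_A(\mathbf Z_a))$. Since $|f|\le k\delta$, the second moment of this density is at most
$$\bigl(1+2^{-r(A)}k^2\delta^2\bigr)^N\le\exp\bigl(n(A)k^2\delta^2\bigr)\le e^{d^5}.$$
Under $\mathbb P_0$, Lemma 3 applies to every pair. By the Cauchy–Schwarz inequality,
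$$\mathbb P(\mathcal E)\le\bigl(2e^{d^5-d^6/4}\bigr)^{1/2}.$$
A union bound shows that for typical trees, Lemma 4 applies with $V=\{1,\dots,d\}$ to every cell of depth $H$.

From here on, the omitted argument is $\mathcal X$. By Lemma 2(b), the splits on $j$ at depths less than $H$ gain at most $4\delta^2N$ in total. The nodes of depth $H$ in which $j$ is still free have total weight at most $N-U_j$. Thus, for typical trees and all $j$,
$$\frac{I_j}N\le\frac{1-U_j/N}{d-H}+\frac{26h}{d^2}.\tag{8}$$

*Step 2: every relevant variable is often used early.* Fix $j\in S$. The cells of $\Pi_\emptyset$ in which $j$ is fixed contribute their full weight to $U_j$. So (P) gives $U_j\ge U_j^{j}$.

For $i\in S\setminus\{j\}$, let $u_i$ again be the total weight of the cells of $\Pi_{\{j\}}$ in which $i$ is fixed. By Lemma 3, for typical trees $i$ and $j$ are matched for $U$. Using (P) in the first and last inequalities,
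$$U_j^{j}\ge U_j^{ij}-u_i\ge U_i^{ij}-u_i-\frac N{d^2}\ge U_i^{j}-u_i-\frac N{d^2}.$$
Sum over $i\in S\setminus\{j\}$ and add $U_j^{j}$ to both sides. Since $\sum_iu_i\le hN$,
$$kU_j^{j}\ge\sum_{i\in S}U_i^{j}-hN-\frac Nd.$$

On $\Omega$ every node of depth less than $L$ is split, so $\sum_{i\le d}U_i^{j}=(L-h)N$. Each node counted in this sum has at least $k/2$ free relevant variables, and no ban is in force there. By Lemma 5(a),
$$\mathbb E\Bigl[\mathbb I_\Omega\sum_{i\notin S}U_i^{j}\Bigr]\le NLe^{-mk/(2d)}.$$
By Markov's inequality and a union bound, for typical trees $\sum_{i\notin S}U_i^{j}\le N$ for all $j\in S$. Write $x=L/k$. We conclude that for all $j\in S$,
$$\frac{U_j}N\ge\frac{L-3h}k\ge0.99\,x.\tag{9}$$

*Step 3: comparison with the threshold.* We have $H/d\le x/2$. If $L=H$, this follows from $k\le d/2$. Otherwise it follows from $x\ge1/3$ and $H=o(d)$. Also, $L\ge300h$ and $k\le d/2$ give $26h/d^2\le0.05\,x/d$. So by (8) and (9), for $j\in S$,
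$$\frac{I_j}N\le\frac{1-0.99\,x}{d(1-x/2)}+\frac{0.05\,x}d\le\frac{1-0.44\,x}d.$$

By (3), the irrelevant variables then satisfy
$$\sum_{j\notin S}\frac{I_j}{N}\ge\frac{d-k}d+\frac{0.44\,L}d-d^{-5}.$$
By Lemma 5(b), each term of this sum is within $d^{-2}$ of the average. Lemma 1 now shows that with probability tending to one,
$$\max_{j\in S}\hat I_j\le\frac1d-\frac L{3kd},\qquad\min_{j\notin S}\hat I_j\ge\frac1d+\frac L{3d^2}.$$
Both deviations from $1/d$ are at least $100h/d^2$. Proposition 1 completes the proof. ∎

**Proof of Theorem 2.** Let $b=\lceil80(d/m)\log d\rceil$ and $R=4k+2b\ge h$. By (4), both $2^R$ and $d$ are $N^{o(1)}$. Cells of depth at most $R$ thus have $\epsilon(A)\le N^{-1/2+o(1)}$. So the signal dominates to depth $R$, and on $\Omega$ every free variable $i$ of such a cell satisfies
$$|g_i(A)/W(A)-\delta_i^2|\le d^{-5}.\tag{10}$$

Let $\mathcal T_0$ be the actual tree. For $j\notin S$, let $\mathcal T_j$ be the tree in which $j$ is banned during the first $h$ levels. Fix one of these trees, condition on data and weights in $\Omega$, and follow the path of an in-bag observation. Let $t_r$ be the number of free relevant variables at depth $r$. By Lemma 5(a), for $r<R$ it drops by one with conditional probability at least
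$$1-e^{-mt_r/d}\ge\tfrac12\min(1,mt_r/d).$$

While $t_r>d/m$, this probability is at least $1/2$. By Hoeffding's inequality,
$$\mathbb P(t_{4k+b}>d/m)\le\mathbb P\bigl(\mathrm{Bin}(4k+b,1/2)\le k\bigr)\le e^{-b/8}\le d^{-10}.$$
Once $t_r\le d/m$, its expectation shrinks by a factor $1-m/(2d)$ or better at each step. Hence
$$\mathbb P(t_R>0)\le d^{-10}+kd^{-40}\le2d^{-10}.$$

Apply Markov's inequality and a union bound over the at most $d$ trees. Except with probability $O(d^{-5})$, in each of them the nodes of depth $R$ with a free relevant variable have total weight at most $d^{-4}N$. We work on this event and on $\Omega$.

Let $i\in S$. In each tree, the splits on $i$ at depths less than $R$ have total weight between $(1-d^{-4})N$ and $N$. Later splits on $i$ gain at most $d^{-4}N$. By (10), the total gain of $i$ is within $2d^{-4}N$ of $\delta_i^2N$.

All gains of each tree sum to $G(\mathcal X)$. By (3), the average total gain of an irrelevant variable is therefore within $4d^{-4}N$ of $\mu N$, in each of the trees.

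Finally, apply Lemmas 3 and 4 with $A=\mathcal X$ and $V$ the set of irrelevant variables. The sum $\sum_{i\in V}I_i^{j}(\mathcal X)$ is at most the total gain of the irrelevant variables in $\mathcal T_j$. So for typical trees and all $j\notin S$,
$$I_j(\mathcal X)/N\le\mu+4d^{-4}+25h/d^2.$$
Lemma 1 now gives (a) and (b). Under the additional assumption of (c), Lemma 5(b) places every $I_j(\mathcal X)/N$ with $j\notin S$ within $d^{-2}+4d^{-4}$ of $\mu$. Lemma 1 then gives (c). ∎

**Proof of Corollary 1.** The bound on $k$ ensures that $\sum_j|\delta_j|\le1$, and $d=N^{o(1)}$ ensures that $|\delta_j|\ge N^{-1/3}$ on $S$. So Theorem 2 applies. By its part (a) and Proposition 1, all relevant variables are selected if $\theta>1$, and none if $\theta<1$. For the irrelevant variables, note that
$$\mu-\frac1d=\frac{(1-\theta)k}{d(d-k)}\qquad\text{and}\qquad\frac kh\to\infty.$$

If $\theta>1$, then $\mu+26h/d^2<1/d-1/d^2\le\hat\tau$. No irrelevant variable is selected.

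If $\theta<1$, consider the numbers $\mu+26h/d^2-\hat I_j$ for $j\notin S$. By Theorem 2(b), they are nonnegative with average at most $27h/d^2$. By Proposition 1, an unselected variable has value at least $(1-\theta)k/d^2$. The fraction of irrelevant variables that are not selected is therefore at most $27h/((1-\theta)k)$.

Under the additional assumption, Theorem 2(c) gives $\hat I_j\ge\mu-2d^{-2}>\hat\tau$ for all $j\notin S$. ∎
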